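# A Short Proof of the Utility Bounds for Private Synthetic Data by Binning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kreačić, Nouri, Potluru, Balch and Veloso generate differentially private synthetic data by perturbing a histogram and discarding its small entries. Their main utility theorem bounds the resulting error in kernel density. We derive it, in a stronger form, from one identity and one union bound. The identity cancels the random normalization of the output, which the original proof spends most of its effort controlling. The same approach gives their bounds for zero threshold and for Gaussian input. In the Gaussian case it improves the error due to privacy from order $(\epsilon n)^{-1/3}$ to order $(\log n)^{d/2}/(\epsilon n)$ for bounded $\epsilon$.

## 1 Introduction

An institution that cannot share its records may still be able to share a synthetic substitute. A transparent way to build one is to cut space into bins, add noise to the number of records in each bin, and publish the centers of the bins whose noisy counts are large. Privacy of this procedure is immediate. Its utility was analyzed by Kreačić et al. [2023], whom we cite as KNPBV.

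The obstacle in that analysis is that the published weights are divided by their sum, which depends on the noise and on which bins were discarded. KNPBV bound this sum from both sides and carry the bounds through a quotient. We show that the sum does not have to be estimated at all.

### 1.1 Related work

The only earlier proofs of these bounds that we know are those of KNPBV. We keep their rounding estimate and their observation that small noise discards only light bins and retains only heavy ones.

Renormalized noisy histograms were studied by Wasserman and Zhou [2010]. The work closest to our Gaussian argument is Bousquet et al. [2022]. They prove consistency of the thresholded histogram of Bun et al. [2019] by charging the error to the bins inside a large cube and to the records outside it. They also remark that renormalization costs only a constant factor in $L_1$. We use the same division into inside and outside.

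Bounding the error of hard thresholding by the smaller of signal and threshold is familiar from Donoho and Johnstone [1994]. Centering a function at its weighted mean is a standard device for ratio estimators [Cochran, 1977]. Ding et al. [2026] obtain error of order $(\epsilon n)^{-1}$, up to logarithms, for Gaussian kernels. They use a different mechanism and approximate privacy, so their result does not cover the algorithm studied here.

### 1.2 Our contribution

- We prove the main utility theorem, KNPBV Theorem 5, under its own hypotheses and with a smaller bound (Theorem 3). Lemma 1 and a union bound replace the seven lemmas of the original proof.
- The same lemma gives the bound for zero threshold, KNPBV Theorem 3 (Theorem 2).
- We prove the Gaussian bound, KNPBV Theorem 6 (Theorem 4). For $\epsilon\le 1$, which the original proof tacitly assumes, and well beyond, one more union bound suffices and the leading term disappears. Appendix A covers the remaining large values of $\epsilon$.

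KNPBV Theorems 3 and 6 are false as printed, because they omit conditions that their proofs use. We state these conditions, in the same or weaker form. Appendix B shows that none of them can simply be dropped.

### 1.3 Background

#### 1.3.1 Kernel density

Let $K(x,y)=e^{-\|x-y\|_2^2/2}$. As in the proofs of KNPBV, the bandwidth is $1$; other bandwidths follow by rescaling. The function $K(x,\cdot)$ takes values in $[0,1]$. It is $e^{-1/2}$-Lipschitz, because $\max_{s\ge0}se^{-s^2/2}=e^{-1/2}$. For a weighted dataset $S$, the kernel density $\mathrm{KD}_S(x)$ is the weighted average of $K(x,\cdot)$ over $S$.

#### 1.3.2 Differential privacy

A mechanism is $\epsilon$-differentially private ($\epsilon$-DP) if replacing one record multiplies the probability of any set of outputs by at most $e^\epsilon$. Suppose that replacing one record moves a vector by at most $2$ in $\ell_1$. Then adding independent $\mathrm{Lap}(2/\epsilon)$ noise to its coordinates is $\epsilon$-DP, and so is any post-processing of the result [Dwork and Roth, 2014].

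For $\eta\sim\mathrm{Lap}(2/\epsilon)$, $g\sim\mathcal N(0,1)$ and $s\ge0$, we use the standard tails

$$\Pr[|\eta|>s]=e^{-\epsilon s/2},\qquad \Pr[|g|>s]\le e^{-s^2/2}.$$

## 2 Problem formulation

The input $P=\{p_1,\dots,p_n\}$ lies in a fixed, public, axis-aligned cube of edge $R$ in $\mathbb R^d$. The cube is divided into $J=(R/w)^d$ bins of width $w$, with centers $c_1,\dots,c_J$. We write $\hat p_j$ for the center of the bin containing $p_j$.

**Algorithm 1** (data independent binning of KNPBV, with threshold $t\ge0$).

1. Let $v_i$ be the number of records in bin $i$.
2. Draw independent $\eta_i\sim\mathrm{Lap}(2/\epsilon)$.
3. If $v_i+\eta_i\ge t$, *retain* bin $i$ and set $\tilde v_i=v_i+\eta_i$. Otherwise *discard* it and set $\tilde v_i=0$.
4. Output $Q=\{(c_i,\tilde v_i):\tilde v_i>0\}$.

For a failure probability $\delta\in(0,1)$, put

$$\mathrm{Err}=\sup_{x\in\mathbb R^d}|\mathrm{KD}_Q(x)-\mathrm{KD}_P(x)|,\qquad \rho=\frac{w\sqrt d}{2\sqrt e},\qquad L=\log\frac1\delta .$$

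KNPBV leave the density of an empty output undefined. We read an empty output as the single point $c_1$. Then $\mathrm{Err}\le\rho$ always holds when $J=1$, so we assume $J\ge2$. From here on, any convention with values in $[0,1]$ would do.

## 3 Our analysis

### 3.1 Differential privacy

Replacing a record moves $v$ by at most $2$ in $\ell_1$, and $Q$ is a function of $v+\eta$. Hence Algorithm 1 is $\epsilon$-DP for every $t$.

### 3.2 From counts to kernel densities

**Lemma 1** (Centering). *For every outcome of the noise,*

$$\mathrm{Err}\le\rho+\frac1n\sum_{i=1}^J|\tilde v_i-v_i|.$$

*Proof.* Fix $x$, and let $f=K(x,\cdot)$, $a=\mathrm{KD}_Q(x)$ and $b=\mathrm{KD}_P(x)$. By the definition of $a$ we have $\sum_i\tilde v_i(f(c_i)-a)=0$, and this also holds when $\tilde v=0$. Therefore

$$n(b-a)=\sum_{j=1}^n\big(f(p_j)-f(\hat p_j)\big)+\sum_{i=1}^J(v_i-\tilde v_i)\big(f(c_i)-a\big).\tag{1}$$

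Each term of the first sum is at most $\rho$ in absolute value, since $\|p_j-\hat p_j\|_2\le w\sqrt d/2$. In the second sum, $|f(c_i)-a|\le1$. ∎

### 3.3 Worst-case trade-off ($t=0$)

**Theorem 2** (Zero threshold). *Let $t=0$ and $\delta\le1/2$. With probability at least $1-\delta$,*

$$\mathrm{Err}\le\frac{8JL}{\epsilon n}+\rho .$$

*Proof.* Here $\tilde v_i=\max(v_i+\eta_i,0)$, so $|\tilde v_i-v_i|\le|\eta_i|$. Since $\mathbb E\,e^{\epsilon|\eta_i|/4}=2$, Markov's inequality gives

$$\Pr\Big[\sum_i|\eta_i|>8JL/\epsilon\Big]\le(2\delta^2)^J\le\delta.$$

Apply Lemma 1. ∎

KNPBV Theorem 3 assumes $4JL<\epsilon n$ and has the larger first term $8JL/(\epsilon n-4JL)$. Its proof also uses $J\le1/\delta$, which we have weakened to $\delta\le1/2$.

### 3.4 Beyond worst-case trade-off ($t>0$)

Call bin $i$ *$s$-light* if $v_i<s$, and *$s$-heavy* otherwise.

**Theorem 3** (Main utility bound). *Let $J\le1/\delta$ and $t=8L/\epsilon$. Let $M$ be the number of $t/2$-heavy bins, and let $m$ be the number of records in $3t/2$-light bins. With probability at least $1-\delta$,*

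$$\mathrm{Err}\le\frac{4ML}{\epsilon n}+\frac mn+\rho .$$

*Proof.* Except with probability at most $J\delta^2\le\delta$, all $|\eta_i|\le t/2$. There are then two kinds of bins.

- A discarded bin is $3t/2$-light and has $|\tilde v_i-v_i|=v_i$.
- A retained bin is $t/2$-heavy and has $|\tilde v_i-v_i|\le t/2$.

Hence $\sum_i|\tilde v_i-v_i|\le m+Mt/2$. Apply Lemma 1. ∎

KNPBV Theorem 5 is the same statement with the first term replaced by

$$\frac{\epsilon m+8ML}{\epsilon n-\epsilon m-4ML},$$

where the denominator is understood to be positive. This is at least twice our first term, so their theorem follows.

### 3.5 Gaussian input data

Now let the records be independent samples from $\mathcal N(\mu,\sigma^2I)$. Probabilities are taken over both the sample and the noise. As in KNPBV, the guarantee concerns inputs inside the cube, so a failure means that $P$ lies in the cube and the bound is violated. Put

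$$N=\Big(\frac{12\sigma}{w}\Big)^d(\log n)^{d/2},\qquad A=8\Big(\frac{L}{\epsilon n}\Big)^{1/3}e^{-\frac d3\left(\log\frac{w}{\sigma\sqrt{2\pi}}-2\right)} .$$

**Theorem 4** (Gaussian trade-off). *Let $J\le1/\delta$, $w\le2\sigma\sqrt{\log n}$ and $t=8L/\epsilon$.*

*(a) With probability at least $1-\delta$,*

$$\mathrm{Err}\le\frac{14LN}{\epsilon n}+\frac{L}{n\log n}+\rho .$$

*If $\epsilon\le2N\log n$, and in particular if $\epsilon\le8$, this is at most $\frac{16LN}{\epsilon n}+\rho$.*

*(b) If also $n/(\log n)^{d/2}\ge16L(12\sigma/w)^2$, then for every $\epsilon>0$, with probability at least $1-\delta$,*

$$\mathrm{Err}\le A+\frac{16LN}{\epsilon n}+\rho .$$

Part (b) is the bound of KNPBV Theorem 6. Their proof uses both of our standing conditions. It needs $J\le1/\delta$ to invoke their Theorem 5. Its estimate of $M$ "for large $n$" needs $w\le(6-3\sqrt2)\sigma\sqrt{\log n}$, which is stronger than our condition on $w$. We do not need their assumption $n\ge(w/(\sigma\sqrt{2\pi}))^d$.

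Their estimate of $M$ also treats a count below $4L$ as $t/2$-light, which requires $\epsilon\le1$. In that range, part (a) is already stronger than their theorem.

*Proof.* The hypotheses give $\delta\le1/2$, $n\ge2$ and $N\ge6^d$. Except with probability at most $J\delta^3\le\delta^2$, all $|\eta_i|\le3t/4$. A discarded bin then has error $v_i<7t/4$. A retained bin has $v_i\ge t/4$ and error at most $3t/4$. In both cases

$$|\tilde v_i-v_i|\le\min(14L/\epsilon,\;3v_i).\tag{2}$$

If $N\ge n$, then at most $N$ bins are nonempty, and (2) and Lemma 1 prove both parts. So assume $n>N\ge6^d$.

Let $Z(r)$ be the number of records outside the box $\mu+[-r,r]^d$. The box meets at most $(2r/w+2)^d$ bins. Using the first bound of (2) for these bins and the second for all others, Lemma 1 gives

$$\mathrm{Err}\le\frac{14L}{\epsilon n}\Big(\frac{2r}{w}+2\Big)^d+\frac{3Z(r)}{n}+\rho .\tag{3}$$

Take $r=r_0:=4\sigma\sqrt{\log n}$. Since $w\le r_0/2$, we have $(2r_0/w+2)^d\le N$. A record falls outside this box with probability at most $dn^{-8}\le n^{-7}$. A union bound over sets of $k=\lceil L/(3\log n)\rceil$ records gives

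$$\Pr[Z(r_0)\ge k]\le n^k n^{-7k}\le\delta^2 .$$

Outside this event, $3Z(r_0)\le L/\log n$. The total failure probability is at most $2\delta^2\le\delta$, which proves (a).

Part (b) follows from (a) when $\epsilon\le2N\log n$. Appendix A proves it for the remaining $\epsilon$. ∎

For a mixture of $h$ Gaussians with covariance $\sigma^2I$, placing one box at each mean proves (a) with $hN$ in place of $N$.

## 4 Conclusions and future work

Once the kernel is centered at its mean under the output, the error of Algorithm 1 is at most the rounding error plus $1/n$ times the $\ell_1$ error of the counts. The counts can then be handled one bin at a time.

KNPBV ask whether their Gaussian rate $n^{-1/3}$ can be improved to $n^{-1/2}$. With the other parameters fixed, Theorem 4(a) gives $(\log n)^{d/2}/n$, apart from the same rounding term. Identity (1) holds for any partition, so it may also help in analyzing their data dependent algorithm.

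## Appendix A. Gaussian input with a very large privacy budget

This appendix is needed only for Theorem 4(b) with $\epsilon>2N\log n$. As before, $n>6^d$, and (2) and (3) hold except with probability $\delta^2$.

Write $\ell=\log n$, $\tau=L/(\epsilon n)$ and $D_j=\|p_j-\mu\|_\infty$. We may assume $\tau\le1$, since otherwise the claimed bound exceeds $1$. Call $p_j$ *far* if $D_j>r_0$, and let $W=\sum_{\text{far}}D_j^2$. Since $\mathbb E\,e^{3g^2/8}=2$ for a standard normal $g$,

$$\mathbb E\exp\Big(\frac{D_j^2\,\mathbf 1[D_j>r_0]}{4\sigma^2}\Big)\le1+e^{-r_0^2/(8\sigma^2)}\,\mathbb E\,e^{3D_j^2/(8\sigma^2)}\le1+\frac{2d}{n^2}.$$

Hence $\mathbb E\,e^{W/(4\sigma^2)}\le e^{2d/n}\le2$. By Markov's inequality and the hypothesis of (b), except with probability $2\delta^4\le\delta^3$,

$$W\le16\sigma^2L\le\frac{nw^2}{144\,\ell^{d/2}}.\tag{4}$$

**The case $d=1$.** Apply (3) with $r=r_0+sw$, where $s=\frac12\tau^{-1/3}\ell^{-1/6}$. Since $Z(r)\le W/(sw)^2$,

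$$\mathrm{Err}-\rho-14\tau N\le28\tau s+\frac1{48s^2\sqrt\ell}\le15\,\tau^{2/3}\ell^{-1/6}.$$

This is at most $A$, because $\sigma/w\ge1/(2\sqrt\ell)$ and $e^2\sqrt{2\pi}>16$ give $A\ge16\tau^{1/3}\ell^{-1/6}$.

**The case $d\ge2$.** We pay for the far records out of slack in the rounding term. From (4) and $w\le r_0/2$,

$$L\le\frac n{576},\qquad Z(r_0)\le\frac{W}{r_0^2}\le\frac n{576\,\ell},\qquad\sum_{\text{far}}D_j\le\frac W{r_0}\le\frac{nw}{288\,\ell}.\tag{5}$$

We bound the absolute values of the two sums in (1).

*First sum.* Extend the grid to all of $\mathbb R^d$. Let $\Delta_{jk}\in[0,w/2]$ be the distance from the $k$th coordinate of $p_j$ to the nearest bin boundary on that axis. A unimodal density, summed over a progression of step $w$, is at most its maximum plus $1/w$. So the $\Delta_{jk}$ are independent, with densities at most $2/w+1/\sigma\le4\ell/w$. The formula for the volume of a simplex gives

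$$\Pr\Big[\sum_{j,k}\Delta_{jk}\le\frac{ndw}{12\ell}\Big]\le\frac{(nd/3)^{nd}}{(nd)!}\le(e/3)^{nd}\le e^{-n/6}\le\delta^3 .$$

Outside this event, use $(w/2-\Delta_{jk})^2\le w^2/4-w\Delta_{jk}/2$ and the Cauchy–Schwarz inequality. The first sum is then at most

$$\frac1{\sqrt e}\sum_j\|p_j-\hat p_j\|_2\le n\rho\sqrt{1-\frac1{6\ell}}\le n\rho\Big(1-\frac1{12\ell}\Big).$$

*Second sum.* By (2), it is at most $14n\tau N+3\sum_{\text{far}}|f(\hat p_j)-a|$. Let $\bar D$ be the average of all the $D_j$. Since $f$ is $(2\rho/w)$-Lipschitz for $\|\cdot\|_\infty$,

$$|f(\hat p_j)-a|\le|b-a|+\frac{2\rho}{w}\Big(\frac w2+D_j+\bar D\Big).$$

A far record has $w/2\le D_j/4$. Also $Z(r_0)\bar D\le\sum_{\text{far}}D_j$, because the far records have the largest $D_j$. With (5), this gives

$$3\sum_{\text{far}}|f(\hat p_j)-a|\le3Z(r_0)|b-a|+\frac{27\rho}{2w}\sum_{\text{far}}D_j\le\frac{n\,(|b-a|+9\rho)}{192\,\ell}.$$

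Substituting both estimates into (1) yields, for every $x$,

$$\Big(1-\frac1{192\ell}\Big)|b-a|\le\Big(1-\frac7{192\ell}\Big)\rho+14\tau N .$$

Hence $\mathrm{Err}\le\rho+16\tau N$.

In either case the failure probability is at most $\delta^2+2\delta^3\le\delta$. ∎

## Appendix B. Why the side conditions are needed

Each example has $d=1$ and $w=0.01$, and satisfies the hypotheses printed in KNPBV.

**Their Theorem 3 needs an upper bound on $\delta$.** Take $\delta=0.99$, $\epsilon=1$ and $J=n\to\infty$, with all records at $c_1$. The printed bound is below $0.1$. Since $\mathbb E\max(\eta_i,0)=1$, the empty bins receive total weight $(1+o(1))n$. Their contribution to $\sum_i\tilde v_iK(c_1,c_i)$ has bounded expectation. Thus $\mathrm{KD}_Q(c_1)\to1/2$ in probability, while $\mathrm{KD}_P(c_1)=1$.

**Their Theorem 6 needs a bound on $J$.** Take $\sigma=\epsilon=1$ and $\delta=0.01$. Fix $n$ so large that the printed hypotheses hold, the printed bound is below $0.01$, and $\mathrm{KD}_P(\mu)>1/2$ with probability at least $0.9$. The last requirement can be met because $\mathbb E\,\mathrm{KD}_P(\mu)=2^{-1/2}$. Center the cube at $\mu$ and let $R\to\infty$. Each empty bin is retained with a fixed positive probability, so the total weight diverges, while $\sum_i\tilde v_iK(\mu,c_i)$ has bounded expectation. Thus $\mathrm{KD}_Q(\mu)\to0$ in probability.

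**Their Theorem 6 needs a further condition on $w/\sigma$, even when $J\le1/\delta$.** Take the cube $[0,4]$, $\delta=1/400$, $\epsilon=1/n$ and $\sigma=w/n$, with $n\to\infty$. The printed bound tends to $\rho<0.01$. Since $t>2n$, every bin is discarded with probability at least $1-\delta$. But $\mathrm{KD}_P(1)$ tends to $1$ if $\mu=1$ and to $e^{-2}$ if $\mu=3$. No convention for the empty output is accurate in both cases.
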